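# A short proof of the oracle inequalities for wavelet thresholding of a linearised noisy dynamical system

Claude

*Autonomous unpublished manuscript*

**Abstract**

Garcin and Guégan (2015) compared threshold filters with a projection oracle for a dynamical system observed with Gaussian noise. Their theorem consists of two oracle inequalities for the linear approximation of the noisy signal and a bound on the effect of that approximation. We give a short, self-contained proof of both oracle inequalities, with their original constants and for every sample size. It treats hard and soft thresholding together, and it neither computes nor differentiates the risk function. The third assertion is false as stated: we give a counterexample for both filters. When the evolution function has a Lipschitz derivative, we prove instead a bound on the difference between the square roots of the errors. For soft thresholding in a basis which is orthonormal on the grid, this bound keeps the original constant.

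**Keywords:** wavelets, dynamical systems, Gaussian noise, hard thresholding, soft thresholding, oracle inequality.

## 1 Introduction

Donoho and Johnstone (1994) showed that thresholding the wavelet coefficients of a noisy signal is as accurate, up to a logarithmic factor, as an oracle which knows what coefficients to keep [1]. Garcin and Guégan (2015) carried that comparison over to dynamical systems [2].¹ If a system $x_{t+1}=z(x_t)$ is measured with errors, the noise enters both the argument and the value of $z$. On a grid $u_1,\dots,u_N$, their model and its linear approximation are

$$z^\varepsilon(u_n)=z(u_n-\varepsilon_n^\star)+\varepsilon_n,\qquad z^{\mathcal L}(u_n)=z(u_n)-z'(u_n)\varepsilon_n^\star+\varepsilon_n. \tag{1}$$

Their central result is the theorem on threshold estimators [2, Theorem 4]. For Gaussian noise, it makes three assertions:

- ▷ *(i)* For thresholds depending on $z'$, hard or soft thresholding of $z^{\mathcal L}$ is within a factor $1+2\log N$ of the projection oracle, up to an additive term.
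- ▷ *(ii)* If $z$ is $K$-Lipschitz, the same holds for thresholds depending on $z$ only through $K$, with the factor $1+2(1+K^2)\log N$.
- ▷ *(iii)* If $z'$ is Lipschitz, replacing $z^{\mathcal L}$ by $z^\varepsilon$ changes the error by at most an explicit multiple of $\sigma^4$, where $\sigma^2$ is the variance of the noise.

In [2], the first two assertions rest on risk bounds quoted from [1, 6]. Our objective is to prove them in full without any such input. The whole proof is Lemma 1 followed by a summation.

We do not prove assertion *(iii)*, because it does not hold: the change in the error can be of order $\sigma^3$. We establish this and prove a corrected statement.

Section 2 describes the earlier proofs, Section 3 states our results and Section 4 gives the counterexample. The proofs are in the appendices. Lemma 1 and Appendix B suffice for assertions *(i)* and *(ii)*.

¹ All our comments concern the working paper [2]. We make no claim about any later version of it.

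## 2 Standard bounds for threshold filters

For $\lambda\ge0$, we write the two filters as

$$F_\lambda(y)=(y-c\,\operatorname{sgn}y)\,\mathbf 1_{\{|y|\ge\lambda\}},$$

with $c=0$ for hard thresholding and $c=\lambda$ for soft thresholding. In both cases $F_\lambda$ is odd, $F_\lambda(y)$ lies between $0$ and $y$, and $|F_\lambda(y)-y|\le\lambda$.

Let $Z$ be a standard Gaussian variable, with density $\phi$. Oracle inequalities reduce to bounds on the scalar risk

$$\mathcal R(t,\theta)=\mathbb E\left[(F_t(\theta+Z)-\theta)^2\right].$$

Since [1], one uses one bound for small $\theta$ and another for large $\theta$. The usual arguments depend on the filter:

- ▷ For **soft thresholding**, one has $\mathcal R(t,\theta)\le\mathcal R(t,0)+\theta^2$ and $\mathcal R(t,\theta)\le1+t^2$. A short proof differentiates the risk in $\theta$, and a Gaussian tail estimate then controls $\mathcal R(t,0)$ [3, 4, 6].
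- ▷ For **hard thresholding**, the risk is not monotone in $|\theta|$, and a separate study of its explicit expression and its derivatives is used [1, 4, 7]. The closest earlier result is due to She [7, Theorem 4.4], who obtains the factor $1+2\log N$ for both filters and every $N\ge2$ by treating them separately. The additive term there is smaller than ours, so we claim no better constant than those already known.

We keep the distinction between small and large $\theta$, but we bound the loss before integrating it. The separate study of hard thresholding then reduces to the inequality $1/\pi<3/e^2$. This is the simplification: both filters together take about as much work as soft thresholding alone.

The tools are classical. One is the comparison of two events used in the Neyman–Pearson lemma. Another is the symmetrisation behind Borell's inequality for shifted symmetric sets [5]. We reprove what we need of them. We do not know of an earlier proof combining them in this way.

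## 3 Main results

We fix an integer $N\ge1$, a grid $u_1,\dots,u_N$, cell sizes $V_n>0$ and wavelets $\psi_1,\dots,\psi_N$. The empirical coefficients of a signal $f$ are $\hat f_l=\sum_n f(u_n)\psi_l(u_n)V_n$. As in [2], expectations are conditional on the grid, which is treated as deterministic. We use the following assumptions:

**(H1)** *The function $z:\mathbb R\to\mathbb R$ is differentiable.*

**(H1')** *Its derivative $z'$ is Lipschitz, with constant $K'$.*

**(H2)** *Given the grid, the $2N$ variables $\varepsilon_n,\varepsilon_n^\star$ in equation (1) are independent centred Gaussian variables of variance $\sigma^2>0$.*

**(H3)** *The wavelets are orthonormal on the grid: $\sum_n\psi_l(u_n)\psi_m(u_n)V_n=\mathbf 1_{\{l=m\}}$.*

Assumption (H3) makes precise the orthonormality convention in the introduction of [2]. The oracle inequalities do not need it. Nor do we need the assumption of [2] that the noise coefficients are uncorrelated.

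We set

$$\mathcal V_l=\sum_n\psi_l(u_n)^2V_n^2,\qquad \Gamma_l=\sum_n z'(u_n)^2\psi_l(u_n)^2V_n^2,\qquad s_l=\sigma\sqrt{\mathcal V_l+\Gamma_l},$$

and we write $\bar{\mathcal V}$ and $\bar\Gamma$ for the averages over $l$. By equation (1), $\hat z_l^{\mathcal L}$ is Gaussian with mean $\hat z_l$ and variance $s_l^2$.

For deterministic thresholds $\lambda_l\ge0$, the two errors of interest are

$$r_t^{\mathcal L}=\mathbb E\sum_{l=1}^N\left(F_{\lambda_l}(\hat z_l^{\mathcal L})-\hat z_l\right)^2,\qquad r_t=\mathbb E\sum_{l=1}^N\left(F_{\lambda_l}(\hat z_l^{\varepsilon})-\hat z_l\right)^2.$$

Discarding $\hat z_l^{\mathcal L}$ costs $\hat z_l^2$, and keeping it costs $s_l^2$. The projection oracle makes the cheaper choice, so its error is

$$r_p^{\mathcal L}=\sum_{l=1}^N\min(\hat z_l^2,s_l^2).$$

### 3.1 Threshold estimator for the linear approximation

**Theorem 1.** *Assume (H1) and (H2), and use hard or soft thresholding. Let $\lambda_l^\star=s_l\sqrt{2\log N}$. If $a\ge1$ and $\lambda_l^\star\le\lambda_l\le\sqrt a\,\lambda_l^\star$ for every $l$, then*

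$$r_t^{\mathcal L}\le(1+\log N)\,\sigma^2(\bar{\mathcal V}+\bar\Gamma)+(1+2a\log N)\,r_p^{\mathcal L}. \tag{2}$$

*In particular:*

*(i) For the thresholds $\lambda_l^\star$,*

$$r_t^{\mathcal L}\le(1+2\log N)\left(\sigma^2(\bar{\mathcal V}+\bar\Gamma)+r_p^{\mathcal L}\right).$$

*(ii) Suppose that $z$ is $K$-Lipschitz, and let $\lambda_l^\circ=\sigma\sqrt{2\mathcal V_l(1+K^2)\log N}$. Then $\Gamma_l\le K^2\mathcal V_l$ and $\sigma\sqrt{2\mathcal V_l\log N}\le\lambda_l^\star\le\lambda_l^\circ$. For the thresholds $\lambda_l^\circ$,*

$$r_t^{\mathcal L}\le\left(1+2(1+K^2)\log N\right)\left(\sigma^2(\bar{\mathcal V}+\bar\Gamma)+r_p^{\mathcal L}\right).$$

This contains all of assertions *(i)* and *(ii)* of [2, Theorem 4]. They are the cases $a=1$ and $a=1+K^2$ of a single inequality.

### 3.2 Threshold estimator for the noisy signal

Assertion *(iii)* of [2, Theorem 4] states that, under (H1') and for any thresholds,

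$$\left|r_t-r_t^{\mathcal L}\right|\le\tfrac34N\bar{\mathcal V}(K'\sigma^2)^2. \tag{3}$$

Its proof applies the triangle inequality to squared norms, which omits a cross term. Section 4 shows that this term can dominate. The triangle inequality does apply to the norms themselves, and this leads to the following statement.

**Theorem 2.** *Assume (H1), (H1'), (H2) and (H3). For any thresholds $\lambda_l\ge0$,*

$$\left(\sqrt{r_t}-\sqrt{r_t^{\mathcal L}}\right)^2\le L^2\cdot\tfrac34N\bar{\mathcal V}(K'\sigma^2)^2, \tag{4}$$

*where $L=1$ for soft thresholding and*

$$L=\sqrt3+\max_{l:\,\mathcal V_l>0}\frac{\lambda_l}{\sigma\sqrt{\mathcal V_l}}$$

*for hard thresholding. Without (H3), inequality (4) holds with $N\bar{\mathcal V}$ replaced by $\sum_l\mathcal U_l^2$, where $\mathcal U_l=\sum_n|\psi_l(u_n)|V_n$.*

Theorems 1 and 2 together bound the error of the estimator computed from $z^\varepsilon$, which was the purpose of assertion *(iii)*. Under the assumptions of both theorems, if $M$ is the right-hand side of inequality (2), then

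$$\sqrt{r_t}\le\sqrt M+\tfrac12LK'\sigma^2\sqrt{3N\bar{\mathcal V}}.$$

## 4 Example

Let $N\ge2$ be a power of two, $u_n=(n-\frac12)/N$ and $V_n=1/N$. Let $\psi_1=\mathbf 1_{[0,1)},\psi_2,\dots,\psi_N$ be the first $N$ functions of the Haar basis of $[0,1)$.

Assumption (H3) holds and $\mathcal V_l=1/N$. The coefficients of the noise $(\varepsilon_n)$ have the diagonal covariance matrix $(\sigma^2/N)I$, as required in [2]. Inequality (3) would therefore give $|r_t-r_t^{\mathcal L}|\le\frac34K'^2\sigma^4$.

**Theorem 3.** *In this setting, assume (H2). Let $\sigma\to0$ with $N$ fixed and with thresholds $\lambda_l=O(\sigma)$.*

*(i) Let $d(y)$ be the distance from $y$ to the set $\{(n-\frac12)/N:n\in\mathbb Z\}$, and let $z(x)=x+\int_0^xd(y)\,dy$. Then $z$ is Lipschitz, (H1') holds with $K'=1$, and, for both hard and soft thresholding,*

$$r_t-r_t^{\mathcal L}=2\sqrt{2/\pi}\;\sigma^3+O(\sigma^4).$$

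*(ii) For $z(x)=x^2$ and soft thresholding,*

$$r_t-r_t^{\mathcal L}=-2\lambda_1\sigma^2+O(\sigma^4).$$

The first example contradicts inequality (3) for every small enough $\sigma$ and for both filters, in particular at the thresholds $\lambda_l^\star$ and $\lambda_l^\circ$. The second one, taken at $\lambda_l^\star$, shows that more smoothness would not restore the inequality for soft thresholding.

In the first example both errors are $O(\sigma^2)$, so their square roots differ by at least a constant times $\sigma^2$. Since $L$ stays bounded, the power of $\sigma$ in Theorem 2 cannot be improved.

## 5 Conclusion

For Gaussian noise, the two oracle inequalities of Garcin and Guégan follow from one scalar bound, with a short proof common to hard and soft thresholding (Theorem 1). Their comparison between the noisy signal and its linear approximation is false as stated (Theorem 3). For a Lipschitz derivative and wavelets orthonormal on the grid, it becomes true when square roots of errors are compared, with an additional explicit factor for hard thresholding (Theorem 2). We do not claim that this factor is optimal.

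## A Lemmas

Lemma 1 gives Theorem 1. Lemma 2 is used only for the hard filter in Theorem 2.

We set $\rho(t)=(1+t^2/2)e^{-t^2/2}$, which is decreasing on $[0,\infty)$.

**Lemma 1.** *For hard and soft thresholding, for all $t\ge0$ and $\theta\in\mathbb R$,*

$$\mathcal R(t,\theta)\le\rho(t)+(1+t^2)\min(\theta^2,1).$$

*Proof.* By symmetry we may take $\theta\ge0$. Let $Y=\theta+Z$, $A=\{|Y|\ge t\}$ and $B=\{|Z|\ge t\}$. The error $F_t(Y)-\theta$ equals $-\theta$ outside $A$, and it lies between $-\theta$ and $Z$ on $A$. Hence

$$\mathcal R(t,\theta)\le\theta^2+\mathbb E[Z^2\mathbf 1_A]. \tag{5}$$

*Case $\theta\le1$.* We have $(Z^2-t^2)(\mathbf 1_A-\mathbf 1_B)\le0$ pointwise, so

$$\mathbb E[Z^2\mathbf 1_A]\le\mathbb E[Z^2\mathbf 1_B]+t^2\left(\mathbb P(A)-\mathbb P(B)\right).$$

For the first term, the substitution $x^2=t^2+w^2$ and the inequality $w\sqrt{t^2+w^2}\le w^2+t^2/2$ give

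$$\mathbb E[Z^2\mathbf 1_B]=2\int_t^\infty x^2\phi(x)\,dx=2e^{-t^2/2}\int_0^\infty w\sqrt{t^2+w^2}\,\phi(w)\,dw\le\rho(t).$$

For the second term, $Y$ has density $\phi(y)e^{\theta y-\theta^2/2}$. Pairing $y$ with $-y$ and using $\cosh\ge1$, we get

$$\mathbb P(A)-\mathbb P(B)=\int_{-t}^t\left(1-e^{-\theta^2/2}\cosh(\theta y)\right)\phi(y)\,dy\le1-e^{-\theta^2/2}\le\frac{\theta^2}2.$$

Thus inequality (5) gives $\mathcal R(t,\theta)\le\rho(t)+(1+t^2/2)\theta^2$.

*Case $1<\theta\le t$.* Inequality (5) gives $\mathcal R(t,\theta)\le t^2+1$.

*Case $\theta>\max(1,t)$.* If $Z>0$, then $Y>t$ and the error is $Z-c$. If $Z\le0$, its absolute value is at most $|Z|+t$. Since $\mathbb E|Z|=\sqrt{2/\pi}$,

$$\mathcal R(t,\theta)\le\tfrac12\mathbb E\left[(|Z|-c)^2\right]+\tfrac12\mathbb E\left[(|Z|+t)^2\right]=1+\frac{t^2+c^2}2+(t-c)\sqrt{2/\pi}.$$

For $c=t$, this equals $1+t^2$. For $c=0$, it equals $1+t^2+\big(t\sqrt{2/\pi}-t^2/2\big)$. The bracket is negative if $t\ge2$. If $t<2$, it is at most $1/\pi<3/e^2=\rho(2)\le\rho(t)$. □

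**Lemma 2.** *Let $\tau>0$, $\lambda\ge0$ and $\theta\in\mathbb R$, and let $\|\cdot\|$ be the $L^2$ norm of a random variable. The function $G(m)=\|F_\lambda(m+\tau Z)-\theta\|$ is Lipschitz with constant $\sqrt3+\lambda/\tau$.*

*Proof.* The function $G^2$ is the convolution of $(F_\lambda-\theta)^2$ with a Gaussian density, so it is positive and smooth. Let $e_\pm=F_\lambda(m\pm\tau Z)-\theta$. Differentiating the density and then using the symmetry of $Z$, we get

$$2G(m)G'(m)=\frac1\tau\mathbb E[Ze_+^2]=\frac1{2\tau}\mathbb E\left[Z(e_+-e_-)(e_++e_-)\right].$$

Since $|e_+-e_-|\le2\tau|Z|+2\lambda$, we have $\|Z(e_+-e_-)\|\le2(\sqrt3\,\tau+\lambda)$. We also have $\|e_++e_-\|\le2G(m)$. The Cauchy–Schwarz inequality gives $|G'(m)|\le\sqrt3+\lambda/\tau$. □

## B Proof of Theorem 1

*Proof.* If $s_l=0$, then $\psi_l$ vanishes on the grid and the index $l$ contributes nothing. Otherwise, let $t_l=\lambda_l/s_l$, so that $2\log N\le t_l^2\le2a\log N$ and $\rho(t_l)\le(1+\log N)/N$. By scaling and Lemma 1, the contribution of $l$ to $r_t^{\mathcal L}$ is

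$$s_l^2\,\mathcal R(t_l,\hat z_l/s_l)\le\frac{1+\log N}N\,s_l^2+(1+2a\log N)\min(\hat z_l^2,s_l^2).$$

Summing over $l$ gives inequality (2).

(i) We take $a=1$.

(ii) Since $|z'|\le K$, we have $0\le\Gamma_l\le K^2\mathcal V_l$. Therefore

$$\mathcal V_l\le\mathcal V_l+\Gamma_l\le(1+K^2)\mathcal V_l\le(1+K^2)(\mathcal V_l+\Gamma_l),$$

which gives $\sigma\sqrt{2\mathcal V_l\log N}\le\lambda_l^\star\le\lambda_l^\circ\le\sqrt{1+K^2}\,\lambda_l^\star$. We take $a=1+K^2$. □

## C Proof of Theorem 2

*Proof.* We may ignore the indices with $\mathcal V_l=0$. Let

$$T_n=z(u_n-\varepsilon_n^\star)-z(u_n)+z'(u_n)\varepsilon_n^\star,\qquad D_l=\hat z_l^\varepsilon-\hat z_l^{\mathcal L}=\sum_nT_n\psi_l(u_n)V_n.$$

We first show that

$$\left(\sqrt{r_t}-\sqrt{r_t^{\mathcal L}}\right)^2\le L^2\,\mathbb E\sum_lD_l^2. \tag{6}$$

The soft filter is $1$-Lipschitz, so in that case inequality (6) follows from the triangle inequality for the norm $X\mapsto(\mathbb E\sum_lX_l^2)^{1/2}$.

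For the hard filter, let $\tau_l=\sigma\sqrt{\mathcal V_l}$ and $Z_l=\tau_l^{-1}\sum_n\varepsilon_n\psi_l(u_n)V_n$. Then

$$\hat z_l^{\mathcal L}=m_l+\tau_lZ_l,\qquad \hat z_l^\varepsilon=m_l+D_l+\tau_lZ_l,$$

where $m_l$ and $D_l$ depend only on $\varepsilon^\star$, and $Z_l$ is a standard Gaussian variable independent of $\varepsilon^\star$. Let $G_l$ be the function of Lemma 2 for the parameters $\tau_l$, $\lambda_l$ and $\hat z_l$. Conditioning on $\varepsilon^\star$ gives

$$r_t^{\mathcal L}=\mathbb E\sum_lG_l(m_l)^2,\qquad r_t=\mathbb E\sum_lG_l(m_l+D_l)^2.$$

Each $G_l$ is $L$-Lipschitz, so the same triangle inequality proves inequality (6).

It remains to bound $\mathbb E\sum_lD_l^2$. By (H1'), $|T_n|\le K'(\varepsilon_n^\star)^2/2$, and hence $\mathbb E[T_n^2]\le\frac34(K'\sigma^2)^2$. Under (H3), the square matrix $(\psi_l(u_n)\sqrt{V_n})_{l,n}$ is orthogonal. Thus $\sum_lD_l^2=\sum_nV_nT_n^2$ and $\sum_l\mathcal V_l=\sum_nV_n$, so that

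$$\mathbb E\sum_lD_l^2\le\tfrac34N\bar{\mathcal V}(K'\sigma^2)^2. \tag{7}$$

Without (H3), we use $\|D_l\|\le\mathcal U_l\max_n\|T_n\|$ instead. □

## D Proof of Theorem 3

*Proof.* Both functions $z$ are positive and strictly increasing on $(0,1)$, so none of their coefficients $\hat z_l$ is zero. We keep $T_n$ and $D_l$ from Appendix C and set $\xi_l=\hat z_l^{\mathcal L}-\hat z_l$. Let $b_l=0$ for the hard filter and $b_l=\lambda_l\operatorname{sgn}\hat z_l$ for the soft filter.

Consider the event where all $2N$ noise variables are at most $\sqrt\sigma$ in absolute value. On this event, $\xi_l$ and $D_l$ are uniformly $O(\sqrt\sigma)$. For small $\sigma$, both $\hat z_l^{\mathcal L}$ and $\hat z_l^\varepsilon$ then have the sign of $\hat z_l$ and exceed $\lambda_l$ in absolute value. The two estimation errors are therefore $\xi_l-b_l$ and $\xi_l-b_l+D_l$.

The complementary event has probability at most $4Ne^{-1/(2\sigma)}$. These two expressions and the true estimation errors all have bounded fourth moments as $\sigma\to0$. By the Cauchy–Schwarz inequality, that event contributes $O(\sigma^4)$ to each mean square. Hence

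$$r_t-r_t^{\mathcal L}=\sum_l\mathbb E\left[2(\xi_l-b_l)D_l+D_l^2\right]+O(\sigma^4).$$

Parseval's identity gives $\sum_l\xi_lD_l=N^{-1}\sum_n(\varepsilon_n-z'(u_n)\varepsilon_n^\star)T_n$, and $\varepsilon_n$ is centred and independent of $T_n$. Together with inequality (7), this yields

$$r_t-r_t^{\mathcal L}=-\frac2N\sum_nz'(u_n)\,\mathbb E[\varepsilon_n^\star T_n]-2\sum_lb_l\,\mathbb E[D_l]+O(\sigma^4). \tag{8}$$

(i) The derivative $z'=1+d$ is bounded and $1$-Lipschitz, and $z'(u_n)=1$. We have

$$T_n=\int_0^{-\varepsilon_n^\star}d(u_n+y)\,dy.$$

The integrand is even in $y$, so $T_n$ is an odd function of $\varepsilon_n^\star$ and $\mathbb E[D_l]=0$. Moreover, $T_n=-\varepsilon_n^\star|\varepsilon_n^\star|/2$ unless $|\varepsilon_n^\star|>1/(2N)$, an event of exponentially small probability. Therefore

$$-2\,\mathbb E[\varepsilon_n^\star T_n]=\mathbb E|\varepsilon_n^\star|^3+O(\sigma^4)=2\sqrt{2/\pi}\,\sigma^3+O(\sigma^4),$$

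and equation (8) gives the result.

(ii) Here $T_n=(\varepsilon_n^\star)^2$, so $\mathbb E[\varepsilon_n^\star T_n]=0$. We also have $\mathbb E[D_1]=\sigma^2$, $\mathbb E[D_l]=0$ for $l\ge2$, and $b_1=\lambda_1$. Equation (8) gives the result. □
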